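# STRONG APPROXIMATIONS OF THE QUANTILE PROCESS OF A SAMPLE IN LÉVY MOTION

Claude

*Autonomous unpublished manuscript*

Let $n$ uniform observations move independently for one unit of time, each as a symmetric Lévy process folded into $[0,1]$. Assume that $1+\psi$, where $\psi$ is the characteristic exponent, is nondecreasing up to a constant factor. We determine, within powers of $\log n$, the best rate at which the quantile process can be approximated by a mean zero Gaussian process, uniformly in level and time. If $\psi$ varies regularly with index $\beta\in(0,2]$, the rate is $n^{-1/(4-2\beta)+o(1)}$ for $\beta<1$ and $n^{-1/2+o(1)}$ for $\beta\ge1$. Thus every exponent between those of the classical Brownian bridge and Kiefer approximations occurs. For $0<\beta<1$ we find the exact order, logarithm included. The empirical process, in contrast, has a Gaussian approximation with error $O(n^{-1/2}\log^8n)$ for all these motions. The quantile results extend, away from the extreme levels, to marginals satisfying the Csörgő–Révész condition.

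## 1. Introduction

Let $\xi$ be a symmetric Lévy process, with $Ee^{iu\xi(t)}=e^{-t\psi(u)}$ and
$$\psi(u)=\tfrac12\sigma^2u^2+\int(1-\cos uz)\,\nu(dz).$$
Write $|x|_*$ for the distance from $x$ to $2\mathbb Z$. Take copies $\xi_i$ of $\xi$ and uniform variables $\Theta_i$ on $[0,2)$, all independent, and put
$$X_i(t)=\Theta_i+\xi_i(t),\qquad U_i(t)=|X_i(t)|_*.$$
The particles $U_i$ are stationary Markov processes, and at each time they form a uniform sample on $[0,1]$. For $y,t\in[0,1]$ let
$$E_n(y,t)=n^{-1}\#\{i\le n:U_i(t)\le y\},\qquad V_n(y,t)=\inf\{x\in[0,1]:E_n(x,t)\ge y\},$$
$$\alpha_n(y,t)=n^{1/2}(E_n(y,t)-y),\qquad u_n(y,t)=n^{1/2}(V_n(y,t)-y).$$
The supremum norm over $(y,t)\in[0,1]^2$ is denoted by $\|\cdot\|$.

The natural approximant of both processes is the continuous mean zero Gaussian process $G$ with
$$EG(x,s)G(y,t)=P\{U_1(s)\le x,\ U_1(t)\le y\}-xy.$$
If $\psi=0$, then $G$ is a Brownian bridge. If $\sigma=0$ and $\nu$ is the uniform law on $[-1,1]$, each observation is redrawn at rate one. Then $G$ has the law of $e^{-t}\mathcal K(y,e^{2t})$, where $\mathcal K$ is a Kiefer process.

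For a sample at rest, with the sample size as the second parameter, there are two classical results.

**THEOREM A** (Komlós, Major and Tusnády (1975)). *The uniform empirical process can be approximated, uniformly and almost surely, by Brownian bridges with error $O(n^{-1/2}\log n)$, and by $n^{-1/2}\mathcal K(\cdot,n)$ with error $O(n^{-1/2}\log^2n)$.*

**THEOREM B** (Csörgő and Révész (1978), Theorems B and 1). *For the uniform quantile process the corresponding errors are $O(n^{-1/2}\log n)$ and $O(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4})$.*

REMARK 1. Csörgő and Révész (1978, Remark 2) stressed the value of an approximation that holds jointly in the second parameter, and expected their last rate to be far from optimal. Deheuvels (1998) proved that no Kiefer process does better. So this second parameter costs the empirical process at most a logarithm, but costs the quantile process a power of $n$. We ask what determines that power.

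Quantiles of moving particles go back to Harris (1965). Functional central limit theorems were proved by Swanson (2007) for Brownian particles and by Kuelbs and Zinn (2013) for many others, including stable ones. The closest strong approximations known to us are those of Kevei and Mason (2018) for fractional Brownian particles. They pass through a Bahadur–Kiefer representation, a route that stops at $n^{-1/4}$. These papers treat particles on the whole line. We know of no earlier optimal rate for particles that jump.

We assume throughout that
$$1+\psi(u)\le C(1+\psi(v))\quad\text{for }0\le u\le v.\tag{1.1}$$
This holds if $\psi$ is nondecreasing, or bounded, or regularly varying at infinity with positive index. Define
$$\Psi(K)=1+\sigma^2K^2+\int(1\wedge K^2z^2)\,\nu(dz),\qquad \theta(K)=\frac1K+\frac1{\Psi(K)}\int_{|z|>1/K}|z|_*\,\nu(dz),$$
$$r_n^2=\sup_{K\ge1}\min\Big\{\frac1K,\ \frac{K\theta(K)}n\Big\}.\tag{1.2}$$
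Our main result, contained in Theorems 2 and 3, is that for large $n$
$$c\,r_n(\log n)^{-7}\le\inf_\Gamma E(1\wedge\|u_n-\Gamma\|)\le C\,r_n(\log n)^{7}.\tag{1.3}$$
The infimum is over all mean zero Gaussian processes $\Gamma$ and all couplings, and a copy of $G$ attains the upper bound. Formula (1.2) gives the following orders.

| Motion | Order of $r_n$ |
|---|---|
| none; or $\sigma>0$; or stable, $1<\beta<2$ | $n^{-1/2}$ |
| Cauchy | $n^{-1/2}(\log n)^{1/2}$ |
| stable, $0<\beta<1$ | $n^{-1/(4-2\beta)}$ |
| compound Poisson, nontrivial modulo 2 | $n^{-1/4}$ |

The formula has a simple meaning. A detail of the sample of width $1/K$ survives for a time $1/\Psi(K)$. Meanwhile the particles that pass over it change its quantile level by about $(\theta(K)/n)^{1/2}$. The empirical process sees the detail at a fixed argument, whereas the quantile process sees it displaced in proportion to its own increment. This distinguishes $u_n$ from $-u_n$.

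Section 2 contains the tools. Section 3 shows that the empirical process suffers no such loss. Sections 4 and 5 prove (1.3). Section 6 finds the exact order when $\psi$ varies regularly with index in $(0,1)$. Section 7 treats nonuniform marginals.

The probability space is assumed to carry as much independent randomness as we need. Processes are taken to be measurable and separable, with bounded paths. We write $L=\log n$ and $\delta=L/n$, and take $n$ large. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\psi$. We use the following inequalities.

**THEOREM C.**

(i) (Bernstein–Freedman; van de Geer (1995), Lemma 2.1.) *If a martingale $M$ starts at $0$, has jumps bounded by $b$ and has predictable variation $\langle M\rangle$, then $P\{|M_t|\ge x,\ \langle M\rangle_t\le q\}\le2\exp(-x^2/(2q+2bx))$.*

(ii) (Tropp (2012).) *If $Y_i$ are independent centered symmetric $d\times d$ matrices with $\|Y_i\|_{op}\le b$ and $\|\sum EY_i^2\|_{op}\le q$, then $P\{\|\sum Y_i\|_{op}\ge x\}\le2d\exp(-x^2/(2q+2bx))$.*

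(iii) (Limiting form of Pinelis (1994), Theorem 3.4.) *If $Y$ is a compensated Poisson integral in a Euclidean space, with jumps of norm at most $b$ and $E|Y|^2\le q$, then $P\{|Y|>x\}\le2(eq/(bx))^{x/b}$.*

(iv) (Kolmogorov; Stout (1974), Theorem 5.2.2.) *There is an absolute $x_0$ such that a sum $S$ of independent centered variables bounded by $1$, with variance $s^2$, satisfies $P\{S\ge xs\}\ge e^{-x^2}$ for $x_0\le x\le s/x_0$.*

## 2. Oscillations of the moving sample and a coupling lemma

We always have $\psi\le2\Psi$, $\Psi(2K)\le4\Psi(K)$ and $K^{-1}\int_0^K\psi\gtrsim\Psi(K)-1$. Hence (1.1) gives
$$1+\psi\asymp\Psi.\tag{2.1}$$

It is convenient to give the sample a past. Let $\xi_i(-t)$, $t\ge0$, be further independent standard Brownian motions. For each real $s$, $X_i(s)$ modulo 2 is uniform and independent of the increments of $\xi_i$. Put $(\sigma_s,\nu_s,\Psi_s(K))=(\sigma,\nu,\Psi(K))$ for $s\ge0$, and $(1,0,K^2)$ for $s<0$. For $s\le t$ let
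$$\Lambda_K(s,t)=\int_s^t\Psi_u(K)\,du,\qquad J(s,t)=E|\xi(t)-\xi(s)|_*.$$
Separating the jumps larger than $1/K$ and using the variance of the rest, we get
$$P\Big\{\sup_{s\le u\le t}|\xi(u)-\xi(s)|>1/K\Big\}\le\Lambda_K,\qquad J\le K^{-1}\Lambda_K^{1/2}+\theta(K)\Lambda_K.\tag{2.2}$$
In particular $J(s,t)\lesssim(t-s)^{1/2}$. Rotating the arc $[-v,v]$ of the circle $\mathbb R/2\mathbb Z$ shows that
$$P\{\text{exactly one of }U_1(s),U_1(t)\text{ is}\le v\}=E\min\{|\xi(t)-\xi(s)|_*,\,2v,\,2-2v\}.\tag{2.3}$$
Let $\omega(r)=(\delta(r+\delta))^{1/2}$.

**LEMMA 1.** *Let $\Delta$ be either $n^{-1/2}\alpha_n$ or $n^{-1/2}u_n$. On an event $\mathcal E$ of probability at least $1-n^{-10}$, for all $x,y\in[0,1]$ and $-n\le s\le t\le1$,*
$$|\Delta(x,s)-\Delta(y,t)|\lesssim\omega(|x-y|+J(s,t)),\qquad|\Delta(y,t)|\lesssim\omega(y\wedge(1-y)),\tag{2.4}$$
$$u_n(y,t)=-\alpha_n(V_n(y,t),t)+O(n^{-1/2}L).\tag{2.5}$$
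*In particular, an interval of length $r\ge\delta$ holds $O(nr)$ particles, and an empty interval has length $O(\delta)$.*

PROOF. Choose $p$ with $n^3\le2^p<2n^3$. For $\alpha_n$, at levels in $n^{-1}\mathbb Z$ and times in $2^{-p}\mathbb Z$, (2.4) follows from (2.3) and Theorem C(i). Monotonicity extends it to all levels.

By (2.2), a particle moves more than $1/n$ during a time step $2^{-p}$ with probability $O(1/n)$. So, with the required probability, only $O(L)$ particles do so in each step. This extends (2.4) to all times.

The jumps of $E_n(\cdot,t)$ are therefore $O(\delta)$, which gives (2.5). Consequently $e=n^{-1/2}|u_n(x,s)-u_n(y,t)|$ satisfies $e\lesssim\omega(|x-y|+e+J(s,t))$. Solving for $e$ gives the first bound for $u_n$. The second is obtained in the same way. ∎

We next smooth at the scale $\delta$. Let $N$ be the power of 2 with $1/2<N\delta\le1$. Let $\mu$ be a smooth even function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. For $K=1,2,4,\dots,N$ put
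$$b_K(w)=\sum_{k\ge1}\big(\mu(k/K)-\mu(2k/K)\big)\frac{\sin\pi kw}{\pi k}.$$
Only frequencies $K/2\le k\le2K$ occur, and Poisson summation gives
$$|b_K^{(j)}(w)|\lesssim K^j(1+K|w|_*)^{-4},\qquad0\le j\le3.\tag{2.6}$$
Define
$$h(x,y)=\sum_K\big(b_K(y-x)+b_K(y+x)\big),\qquad\tilde\alpha_n(y,t)=n^{-1/2}\sum_{i\le n}h(U_i(t),y).$$
Then $h$ is even and 2-periodic in $x$. It is the sine series in $y$ of $1\{x\le y\}-y$, with multipliers $\mu(k/N)$. So $\tilde\alpha_n$ is the odd periodic extension of $\alpha_n$, convolved with a kernel of integral one bounded by $CN(1+N|w|_*)^{-4}$. On $\mathcal E$ this yields
$$\|\tilde\alpha_n-\alpha_n\|\lesssim n^{-1/2}L.\tag{2.7}$$

By *the grid* we mean the $O(n^4)$ points with $y\in n^{-1}\mathbb Z\cap[0,1]$ and $t\in2^{-p}\mathbb Z\cap[0,1)$. Let $(G,\tilde G)$ be jointly Gaussian, with the mean and covariance of $(\alpha_n,\tilde\alpha_n)$. Then
$$E(G-\tilde G)^2\lesssim\delta,\qquad E(G(x,s)-G(y,t))^2\lesssim|x-y|+|t-s|^{1/2}.$$
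By the standard Gaussian tail and chaining bounds, outside an event of probability $n^{-10}$, $G$ at any point is within $Cn^{-1/2}L$ of $\tilde G$ at the nearest grid point. By Lemma 1, $\alpha_n$ and $u_n$ vary by $O(n^{-1/2}L)$ over a grid cell. *Thus it suffices to approximate on the grid by a copy of $\tilde G$.*

The next lemma uses the martingale embedding method of Eldan, Mikulincer and Zhai (2020). They compare square roots of covariance matrices in Hilbert–Schmidt norm, and we need the operator norm.

**LEMMA 2.** *Let $(\eta_i,Y_i)$, $i\le m$, be i.i.d., with $Y_i\in\mathbb R^d$ and $m,d\le n^b$. Suppose that $E(Y_1\mid\eta_1)=0$ and $mE(|Y_1|^2;|Y_1|>1)\le n^{-20}$. Then one can define a centered Gaussian vector $Z$, independent of $(\eta_i)$ and with the covariance of $S=\sum Y_i$, such that for every unit vector $e$*
$$P\{|e\cdot(S-Z)|>C_bL^{5/2}\}\le C_bn^{-10}.$$

PROOF. Truncate $Y_i$ at norm one, recenter it given $\eta_i$, and round it randomly and without bias to a very fine lattice. This changes $S$ by $O(n^{-20})$ in mean square, and the corresponding Gaussian vectors can be coupled with the same mean square error. We may therefore assume that $Y_i$ takes values in a finite subset of the ball of radius 3.

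The centered laws on this set form a polytope, whose extreme points have affinely independent supports. Given $\eta_i$, choose an extreme point at random so that the mixture is the conditional law of $Y_i$. Run a Brownian motion from 0 in the simplex spanned by its support until it hits a face. Continue in that face, and so on, until a vertex is reached at a time $T_i$. The endpoint has mean zero, so it has the chosen law. Hence we may write
$$Y_i=\int_0^\infty\Pi_i(u)\,dB_i(u),$$
where the pairs $(\Pi_i,B_i)$ are i.i.d. and $\Pi_i(u)$ is an orthogonal projection, nonzero exactly for $u<T_i$. Optional stopping for the squared norm bounds the conditional expected remaining time by 9. Thus $P\{T_i>18k\}\le2^{-k}$.

Put $\hat A(u)=\sum\Pi_i(u)$ and $A(u)=E\hat A(u)$. There is a Brownian motion $B$, independent of $(\eta_i)$, with $S=\int\hat A^{1/2}dB$. We take $Z=\int A^{1/2}dB$.

Fix $u$, and let $R=(A+\lambda)^{-1/2}$. We have $\|R\Pi_iR\|_{op}\le1/\lambda$ and $\|\sum E(R\Pi_iR)^2\|_{op}\le1/\lambda$. By Theorem C(ii), outside an event of probability $n^{-b-12}$,
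$$\|R(\hat A-A)R\|_{op}\le C(L/\lambda)^{1/2}\le\tfrac12\quad\text{for }C'L\le\lambda\le m^2.$$
It is enough to check dyadic $\lambda$, since the left side is nonincreasing in $\lambda$. Now use
$$\hat A^{1/2}-A^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}\big[(A+\lambda)^{-1}-(\hat A+\lambda)^{-1}\big]\,d\lambda.$$
The bracket has norm $O(L^{1/2}\lambda^{-3/2})$ in the above range, at most $1/\lambda$ below it, and at most $m/\lambda^2$ above it. Therefore $\|\hat A^{1/2}-A^{1/2}\|_{op}^2\lesssim L^3$ outside the exceptional event.

This squared norm is always at most $m$, and its mean is at most $4mP\{T_1>u\}$. Splitting the integral at $u=CL$ and using Markov's inequality, we obtain
$$\int_0^\infty\|\hat A^{1/2}-A^{1/2}\|_{op}^2\,du\lesssim L^4$$
with probability $1-O(n^{-10})$. Theorem C(i) finishes the proof. ∎

We apply Lemma 2 to functions on the grid, with a norm familiar from discrepancy theory (see Matoušek, Nikolov and Talwar (2020)). A *dyadic rectangle* is a product of dyadic blocks of level and time indices. Let $|f|_D$ be the least $\ell^2$ norm of the coefficients in a representation of $f$ as a linear combination of indicators of dyadic rectangles. This is a Euclidean norm.

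Call $f$ *tame* if it is a sum of $O(L)$ functions $g$ that vanish at $y=0$ and have the following property. The time axis splits into at most five intervals, on each of which either $|g|\lesssim n^{-10}$, or $g$ is smooth and
$$\sup_t\int|\partial_yg|\,dy\lesssim1,\qquad\iint|\partial_y\partial_tg|\,dy\,dt\lesssim L.$$

**LEMMA 3.** *At each grid point $|f(y,t)|\lesssim L|f|_D$. If $f$ is tame, then $|f|_D\lesssim L^3$.*

PROOF. A point lies in $O(L^2)$ dyadic rectangles, which gives the first claim. A quadrant $\{y\ge y',\,t\ge t'\}$ is a disjoint union of $O(L^2)$ of them, so its indicator has norm $O(L)$. Every $f$ is a combination of quadrant indicators, with its mixed second differences as coefficients. For tame $f$ their absolute sum is $O(L^2)$. ∎

## 3. Approximation of the moving empirical process

**THEOREM 1.** *Assume (1.1). For each $n$ one can define a copy $G_n$ of $G$ such that, with probability $1-O(n^{-2})$,*
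$$\|\alpha_n-G_n\|\lesssim n^{-1/2}\log^8n.$$
*With the same probability, $u_n$ is within $O(n^{-1/2}\log^8n)$ of $n^{1/2}(\bar V_n(y,t)-y)$ uniformly, where*
$$\bar V_n(y,t)=\inf\{x\in[0,1]:x+n^{-1/2}G_n(x,t)\ge y\}.$$

PROOF. We couple $\tilde\alpha_n$ with $\tilde G$ on the grid. For fixed $n$ we may assume that $\xi$ is compound Poisson. Indeed, $\psi$ is a uniform limit on $[0,2\pi N]$ of symmetric compound Poisson exponents. These satisfy (2.1) there with uniform constants, and a coupling inequality on the finite grid passes to weak limits.

For a dyadic time interval $I=[a,a+|I|)$ and $t\in I$, let $f_I(y,t)$ be the conditional expectation of $h(X_1(t),y)$ given $X_1(a)$ and the unordered list $z_1,z_2,\dots$ of the jumps made in $I$. Put $f_I=0$ for $t\notin I$. If $I'$ and $I''$ are the halves of $I$, then on the grid
$$h(X_1(t),y)=f_{[0,1)}(y,t)+\sum_{|I|>2^{-p}}(f_{I'}+f_{I''}-f_I)(y,t).\tag{3.1}$$
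Order the intervals by decreasing length, and reveal at step $I$ how its list is divided between the two halves. The terms of (3.1) are then martingale differences.

We claim that $f_I$ is tame with probability $1-n^{-40}$. By Theorem C(i), with that probability we have, for all dyadic $K\le N$ and all integers $1\le k\le2N$,
$$\sum_j(1\wedge K^2z_j^2)+K\Big|\sum_{|z_j|\le1/K}z_j\Big|\lesssim|I|\Psi(K)+L,\tag{3.2}$$
$$\sum_j(1-\cos\pi kz_j)\ge\tfrac12|I|\psi(\pi k)-CL.\tag{3.3}$$
Write $t=a+s|I|$. Conditionally, $X_1(t)=X_1(a)+\sum z_jB_j$, with independent Bernoulli($s$) variables $B_j$. Let $g(y,s)$ be the part of $f_I$ that comes from $b_K$. By (2.6), $\int|\partial_yg|\,dy\lesssim1$.

The derivative $\partial_sg$ is the sum over $j$ of the expected changes caused by switching $B_j$ from 0 to 1. For $|z_j|\le1/K$, expand this change to first order around $X_1(t)$. The first order terms have a common factor, and (2.6) and (3.2) give
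$$\int|\partial_y\partial_sg|\,dy\lesssim|I|\Psi(K)+L.$$
On the other hand, the conditional characteristic function of $X_1(t)$ at $\pi k$ has modulus at most
$$\exp\Big\{-s(1-s)\sum_j(1-\cos\pi kz_j)\Big\}.$$
By (3.3) and (2.1), $|g|\lesssim n^{-10}$ when $s(1-s)|I|\Psi(K)\ge C'L$. The remaining values of $s$ have measure $O(1\wedge L/(|I|\Psi(K)))$. This proves the claim.

For each term of (3.1), apply Lemma 2 to its $n$ independent copies divided by $CL^3$, in the norm $|\cdot|_D$. Take for $\eta_i$ the information already revealed about particle $i$. The tail condition holds by the claim and Lemma 3, since the normalized terms always have norm $O(n^4)$.

Generate each Gaussian vector from the data of its step and fresh randomness. These vectors are then independent. By orthogonality of martingale differences, their sum is a copy of $n^{1/2}\tilde G$. Only $O(L)$ terms contribute at a given grid point, each with error $O(L\cdot L^3\cdot L^{5/2})$. A union bound proves the first assertion.

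For the second, $E_n(\bar V_n,t)$ and $E_n(V_n,t)$ both equal $y+O(L^8/n)$. By (2.4), $|\bar V_n-V_n|\lesssim L^8/n+\omega(|\bar V_n-V_n|)$, and hence $|\bar V_n-V_n|\lesssim L^8/n$. ∎

REMARK 2. The non-Gaussian approximant built from $\bar V_n$ plays the role of the iterated Kiefer processes of Deheuvels (2000). It shows that the loss found below comes from requiring a Gaussian approximant.

## 4. Gaussian approximation of the moving uniform quantile process

**THEOREM 2.** *Assume (1.1). For each $n$ one can define a copy $G_n$ of $G$ such that, with probability $1-O(n^{-2})$,*
$$\|u_n-G_n\|\lesssim L^{1/2}\Sigma_n+n^{-1/2}L^7,\qquad\Sigma_n=\sum_{K=1,2,4,\dots,N}\min\{K^{-1},\,\delta K\theta(K)\}^{1/2}.\tag{4.1}$$
*The right side is $O(r_n\log^7n)$. In particular $\|u_n-G_n\|=O(r_n\log^7n)$ almost surely.*

PROOF. The last assertions follow from $\Sigma_n\lesssim L^{3/2}r_n$, $r_n\ge n^{-1/2}$ and the Borel–Cantelli lemma.

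*Step 1: labelling the noise by rank.* This device is standard for ranked diffusions (see Banner, Fernholz and Karatzas (2005)). For $s\le t$ let
$$H_{s,t}(x,y)=Eh(x+\xi(t)-\xi(s),y).$$
For a smooth function $g$ put
$$\nabla g(x)=\big(\sigma_sg'(x),\ g(x+\cdot)-g(x)\big)\in\mathbb R\oplus L^2(\nu_s).$$
We write $\int\nabla g\cdot d\xi$ for the integral of these two components against the Brownian motion and the compensated jump measure of $\xi$. On $H$, $\nabla$ acts in the first argument.

If $U_i(s-)$ has rank $j$, with ties broken by index, set $d\zeta_j(s)=\pm d\xi_i(s)$. The sign is chosen so that $X_i(s-)\equiv\pm U_i(s-)$ modulo 2. A predictable signed permutation preserves the characteristics of $(\xi_1,\dots,\xi_n)$. So the $\zeta_j$ are independent, with increments distributed as those of $\xi$.

Let $x_j=(j-\frac12)/n$. The martingale $H_{s,t}(X_i(s),v)$ tends to 0 as $s\to-\infty$. Since $H$ is even and periodic in $x$, Itô's formula gives
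$$\tilde\alpha_n(v,t)=n^{-1/2}\sum_j\int_{-\infty}^t\nabla H_{s,t}(V_n(x_j,s-),v)\cdot d\zeta_j(s).\tag{4.2}$$
We compare this with an integral whose integrand is deterministic:
$$R_n(y,t)=n^{-1/2}\sum_j\int_{-\infty}^t\nabla H_{s,t}(x_j,y)\cdot d\zeta_j(s).$$

*Step 2: the distance of $u_n$ from $-R_n$.* Fix grid points $(y,t)$ and $(v,t)$. Then $\tilde\alpha_n(v,t)-R_n(y,t)$ is the terminal value of a martingale $M$ with jumps $O(n^{-1/2})$. We show that
$$\langle M\rangle\lesssim\Sigma_n^2\quad\text{on }\mathcal E\cap\{|v-V_n(y,t)|\le1/n\}.\tag{4.3}$$
Times $s<-n$ contribute $O(e^{-n})$. Fix $s\ge-n$ and a dyadic $K\le N$. Write $J=J(s,t)$, $\Lambda=\Lambda_K(s,t)$ and $S(w)=Eb_K(w+\xi(t)-\xi(s))$.

Consider the $2n$ pairs
$$w=y\pm x_j,\qquad w'=v\pm V_n(x_j,s).$$
Lemma 1 gives $|w-w'|\lesssim\omega(|w|_*+J)$. For the minus sign this is the first bound in (2.4). For the plus sign it is the second, because $|x+y|_*$ is at least both $x\wedge(1-x)$ and $y\wedge(1-y)$. Using $|w|_*\le|w'|_*+|w-w'|$ and $\delta\le1/K$, we deduce
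$$|w-w'|^2\lesssim\delta\big(|w|_*\wedge|w'|_*+J+1/K\big).\tag{4.4}$$
By the symmetry of $\nu$, the part of $M$ that comes from $b_K$ has predictable variation with density at most
$$q(s)=\frac2n\sum|\nabla S(w')-\nabla S(w)|^2.$$

Let $\Omega(w)=E(1+K|w+\xi(t)-\xi(s)|_*)^{-4}$. By (2.6), $|S^{(j)}|\lesssim K^j\Omega$. The Fourier series and (2.1) give also $|S^{(j)}|\lesssim K^je^{-c\Lambda}$. Multiply these bounds, and use the mean value theorem for jumps of size at most $1/K$. For $j=0,1$ this yields
$$|(\nabla S)^{(j)}(w)|^2\lesssim K^{2j}e^{-c\Lambda}\Omega_1(w),\qquad\Omega_1(w)=\Psi_s(K)\Omega(w)+\int_{|z|>1/K}\Omega(w+z)\,\nu_s(dz).$$
The function $\Omega_1$ changes by a bounded factor when $w$ moves by $1/K$. Treating separately the cases $|w-w'|\le1/K$ and $|w-w'|>1/K$, we get
$$|\nabla S(w')-\nabla S(w)|^2\lesssim e^{-c\Lambda}\big(1\wedge K^2|w-w'|^2\big)\big(\Omega_1(w)+\Omega_1(w')\big).\tag{4.5}$$
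Integration over a period gives
$$\int\Omega_1\lesssim\frac{\Psi_s(K)}K,\qquad\int|w|_*\,\Omega_1(w)\,dw\lesssim\frac{\Psi_s(K)}K\big(\theta(K)+J\big).$$

Both families $\{w\}$ and $\{w'\}$ put $O(n/K)$ points in each arc of length $1/K$. So the sums in $q(s)$ can be bounded by integrals. Moreover $J\lesssim(1+\Lambda)\theta(K)$ by (2.2). Thus (4.4) and (4.5) imply
$$q(s)\lesssim\Psi_s(K)(1+\Lambda)e^{-c\Lambda}\min\{K^{-1},\,\delta K\theta(K)\}.$$
Since $\partial_s\Lambda=-\Psi_s(K)$, the integral of $q$ is at most a constant times the minimum. Minkowski's inequality over $K$ proves (4.3).

Apply Theorem C(i) to each of the $O(n^5)$ triples $(y,v,t)$, and only then choose $v$ within $1/n$ of $V_n(y,t)$. For this $v$, Lemma 1 and (2.7) give $\tilde\alpha_n(v,t)=-u_n(y,t)+O(n^{-1/2}L)$. Hence, with probability $1-O(n^{-2})$,
$$|u_n+R_n|\lesssim L^{1/2}\Sigma_n+n^{-1/2}L\quad\text{on the grid}.\tag{4.6}$$

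*Step 3: Gaussian approximation of $R_n$.* The inner product of $\nabla H_{s,t}(x,y)$ and $\nabla H_{s,t'}(x,y')$ is a cosine polynomial in $\pi x$ of degree at most $4N<2n$. Its average over the $x_j$ therefore equals its integral over $[0,1]$. Comparison with (4.2) shows that $R_n$ has exactly the covariance of $\tilde G$.

The continuous part of $R_n$ is Gaussian and independent of the jump part. The jump part, multiplied by $n^{1/2}$, is a compensated Poisson integral of the functions
$$(y,t)\mapsto1\{t\ge s\}\big(H_{s,t}(x_j+z,y)-H_{s,t}(x_j,y)\big),\qquad 0\le s\le1.$$
These are tame. Indeed, by (2.6) and the symmetry of $\nu$, the generator of $\xi$ maps $b_K'$ to a function of $L^1$ norm $O(\Psi(K))$. So the part $g$ coming from $b_K$ has $\int|\partial_y\partial_tg|\,dy\lesssim\Psi(K)$, and $|g|\lesssim n^{-10}$ once $(t-s)\Psi(K)\ge CL$.

Divide the Poisson integral by $CL^3$, so that its jumps have $|\cdot|_D$ norm at most $1/2$. Its second moment $q$ is bounded by a power of $n$, because the norm of a jump is at most $n^C(1\wedge|z|)$. Write the integral as a sum of $m$ i.i.d. compensated Poisson integrals $Y_i$. If $m$ is a large power of $n$, Theorem C(iii) gives
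$$mE(|Y_1|_D^2;|Y_1|_D>1)\lesssim q^2/m\le n^{-21}.$$
By Lemmas 2 and 3, $R_n$ is within $O(n^{-1/2}L^{13/2})$ of a copy of $\tilde G$ on the grid, with probability $1-O(n^{-2})$. Together with (4.6) and the symmetry of $\tilde G$, this proves (4.1). ∎

## 5. A lower bound for all symmetric approximants

Call a process $\Gamma$ *symmetric* if $\Gamma$ and $-\Gamma$ have the same law. Every mean zero Gaussian process is symmetric.

**THEOREM 3.** *For all large $n$, every symmetric process $\Gamma$ and every coupling,*
$$E(1\wedge\|u_n-\Gamma\|)\gtrsim r_n(\log n)^{-7}.$$

PROOF. Suppose first that $r_n^2<L^{13}/n$. For $k=\lfloor n/2\rfloor$, the variable $n^{1/2}(u_n((k+1)/n,0)-u_n(k/n,0))$ converges in law to a centered exponential variable. Hence some odd bounded Lipschitz function of it has mean bounded away from zero. The same functional of $\Gamma$ has mean zero. This gives the lower bound $cn^{-1/2}$, which suffices.

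From now on let $r_n^2\ge L^{13}/n$.

*Step 1: choice of scales.* Take $K$ for which the minimum in (1.2) is at least $r_n^2/2$, and put $\varepsilon=1/K$. By time $1/\Psi(K)$, the expected number of jumps larger than $\varepsilon$ is at most one, and the rest of $\xi$ has variance at most $\varepsilon^2$. The event of exactly one large jump gives
$$J(0,1/\Psi(K))\ge e^{-1}(\theta(K)-\varepsilon)-\varepsilon\ge\theta(K)/4.$$
By continuity there is $\tau\le1/\Psi(K)$ with $J:=J(0,\tau)=\min\{\theta(K)/4,\ n\varepsilon^2L^{-6}\}$. Then
$$\varepsilon L^6\le J\le n\varepsilon^2L^{-6},\qquad\varrho:=(J/n\varepsilon)^{1/2}\gtrsim r_nL^{-3}.\tag{5.1}$$

*Step 2: an odd statistic.* Fix a smooth $\chi$ supported in $[-1,1]$ with integral one. For a function $u$ and a level $y\in[\frac14,\frac34]$, let $T_t(\varphi)=\int\varphi(w)u(y+\varepsilon w,t)\,dw$ and
$$W_1=T_\tau(\chi)-T_0(\chi),\qquad W_2=T_0(\chi''),\qquad W_3=T_\tau(\chi').$$
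Clip $W_1$ at $\pm LJ^{1/2}$, and clip $W_2$ and $W_3$ at $\pm L\varepsilon^{1/2}$. Let $\Phi_y(u)$ be the product of the clipped values, and let $\Phi_y=0$ for other $y$. Then $\Phi_y$ is odd, and
$$|\Phi_y(u)-\Phi_y(\tilde u)|\lesssim L^2(J\varepsilon)^{1/2}(1\wedge\|u-\tilde u\|).$$
We shall prove that
$$\frac1n\sum_{n/3\le k\le2n/3}E\Phi_{k/n}(u_n)\le-cJn^{-1/2}=-c\varrho(J\varepsilon)^{1/2}.\tag{5.2}$$
Since $E\Phi_y(\Gamma)=0$, this gives $E(1\wedge\|u_n-\Gamma\|)\gtrsim\varrho L^{-2}\gtrsim r_nL^{-5}$.

Put $v=U_1(0)$ and $y=E_n(v,0)$. By exchangeability, the left side of (5.2) is $E(\Phi_y(u_n);\ \frac13\le y\le\frac23)$. Replacing the restriction on $y$ by $\frac13\le v\le\frac23$ costs $O(\delta^{1/2}L^3\varepsilon J^{1/2})=o(Jn^{-1/2})$. We now condition on such a $v$.

*Step 3: expansion.* Let $\alpha^*$ be the empirical process with particle 1 replaced by an independent copy. It has the unconditional law of $\alpha_n$, and differs from $\alpha_n$ by at most $n^{-1/2}$. For $t\in\{0,\tau\}$ put
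$$d_t=\alpha^*(v,t)-\alpha^*(v,0),\qquad A_t(w)=\alpha^*(v+\varepsilon w,t)-\alpha^*(v,t),\qquad a_t(\varphi)=\int\varphi A_t.$$
On the event of Lemma 1 for $\alpha^*$, we have $|d_\tau|\lesssim(JL)^{1/2}$, and $|A_t|\lesssim(\varepsilon L)^{1/2}$ on $[-2,2]$. On that interval
$$g(w):=\frac{E_n(v+\varepsilon w,t)-y}\varepsilon=w+\frac{d_t+A_t(w)+O(n^{-1/2})}{\varepsilon n^{1/2}}=w+o(1).$$
Let $\varphi$ be $\chi$, $\chi'$ or $\chi''$, and let $\bar\varphi$ be a primitive of it. Since $g$ is nondecreasing, Fubini's theorem gives
$$T_t(\varphi)=n^{1/2}(v-y)\int\varphi-\varepsilon n^{1/2}\int_{-2}^2\big(\bar\varphi(g(w))-\bar\varphi(w)\big)\,dw.$$
Expand $\bar\varphi(g(w))$ to first order around $w+d_t/(\varepsilon n^{1/2})$. The zero order term integrates exactly. In the first order term, expand $\varphi$ once more around $w$. We obtain
$$T_t(\varphi)=\big(n^{1/2}(v-y)-d_t\big)\int\varphi-a_t(\varphi)-\frac{d_t\,a_t(\varphi')}{\varepsilon n^{1/2}}+O\Big(\frac L{n^{1/2}}+\frac{JL}{n\varepsilon^2}(\varepsilon L)^{1/2}\Big).$$
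By (5.1), the remainder is $O(\varrho L^{-3/2})$ and the quadratic term is $O(\varrho L)$. In particular no clipping occurs. Write $d=d_\tau$ and $\tilde d=d+a_\tau(\chi)-a_0(\chi)$. Since $d_0=0$,
$$\Phi_y(u_n)=-\tilde d\,a_0(\chi'')\Big(a_\tau(\chi')+\frac{d\,a_\tau(\chi'')}{\varepsilon n^{1/2}}\Big)+O\big(\varrho\varepsilon L^2+\varrho(J\varepsilon/L)^{1/2}\big).\tag{5.3}$$
The error is $o(Jn^{-1/2})$. The main term is always $O(n^3)$, so the exceptional event is negligible in expectations.

*Step 4: moments.* Each of $d$ and $a_t(\varphi)$ is a normalized sum of bounded centered i.i.d. variables. The summands of $a_t(\varphi)$ have first absolute moment $O(\varepsilon)$, and $Ed^2\asymp J$ by (2.3). Therefore
$$E\,\tilde d\,a_0(\chi'')a_\tau(\chi')=O(\varepsilon n^{-1/2}),$$
$$E\,\tilde d\,d\,a_0(\chi'')a_\tau(\chi'')=(1+o(1))\,Ed^2\cdot Ea_0(\chi'')a_\tau(\chi'')+O(\varepsilon^2+\varepsilon/n).$$
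The summands of $a_t(\chi'')$ are the values of $-\chi'((\cdot-v)/\varepsilon)$ at the particles. Let $c_k$ be the orthonormal cosine coefficients of this function. Then $\sum c_k^2\asymp\varepsilon$ and $\sum k^2c_k^2\lesssim1/\varepsilon$, so at least half of the first sum comes from $k\le C/\varepsilon$. For these $k$ we have $\tau\psi(\pi k)\lesssim1$. Hence
$$Ea_0(\chi'')a_\tau(\chi'')=\sum_kc_k^2e^{-\tau\psi(\pi k)}\gtrsim\varepsilon.$$
As $1/n\le\varepsilon=o(J)$, taking expectations in (5.3) proves (5.2). ∎

**COROLLARY.** *If $\psi$ varies regularly at infinity with index $\beta\in(0,2]$, the infimum in (1.3) is $n^{-1/(4-2(\beta\wedge1))+o(1)}$.*

PROOF. We have $\Psi(K)=K^{\beta+o(1)}$. The integral in the definition of $\theta$ is at most $K^{-1}\Psi(K)+\int_{1/K}^1\Psi(1/w)\,dw$. If $\beta<1$, it is also bounded away from zero for large $K$. Thus $K\theta(K)=K^{(1-\beta)_++o(1)}$, and (1.2) gives the result. ∎

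## 6. The exact rate when the index is below one

**THEOREM 4.** *Let $\psi$ vary regularly at infinity with index $\beta\in(0,1)$, and define $\varepsilon_n$ by $n\varepsilon_n^2\Psi(1/\varepsilon_n)=\log n$. The processes $G_n$ of Theorem 2 satisfy*
$$\|u_n-G_n\|=O\big((\varepsilon_n\log n)^{1/2}\big)\quad\text{a.s.}$$
*There is $c_0>0$ such that, for any symmetric processes $\Gamma_n$ and any couplings,*
$$\limsup_{n\to\infty}P\big\{\|u_n-\Gamma_n\|\le c_0(\varepsilon_n\log n)^{1/2}\big\}\le\tfrac12.$$
*For stable motion of index $\beta\in(0,1)$, the best rate is therefore $(\log n)^{1/2}(n^{-1}\log n)^{1/(4-2\beta)}$.*

PROOF. Here $\sigma=0$ and $\int_0^1\Psi(1/w)\,dw<\infty$, so $0<\int|z|_*\,\nu(dz)<\infty$. It follows that $\theta\lesssim1/\Psi$ and that $J(0,\tau)\asymp\tau$ as $\tau\to0$. The terms of $\Sigma_n$ are bounded by a sequence that decreases geometrically on both sides of $K=1/\varepsilon_n$. Hence $\Sigma_n\lesssim\varepsilon_n^{1/2}$. Since $\varepsilon_n=n^{-1/(2-\beta)+o(1)}$, (4.1) gives the upper bound.

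For the lower bound, we exhibit a feature that $u_n$ has and $-u_n$ lacks. We choose a large integer $m$, then a small $\kappa>0$, then a small $c>0$. Put
$$\varepsilon=c\varepsilon_n,\qquad\tau=\kappa/\Psi(1/\varepsilon),\qquad a=\tfrac1{10}(\varepsilon L)^{1/2}.$$
For large $n$, with constants independent of $c$ and $\kappa$,
$$n\varepsilon^2/\tau\asymp c^{2-\beta}L/\kappa.\tag{6.1}$$
Divide $[0,1]$ into consecutive windows of length $m\tau$, discarding the remainder. Their number lies between $n^{\beta/2}$ and $n$. In a window starting at $t_0$, let $t_j=t_0+j\tau$.

For $q=1,2,3$, say that $u$ has a *$q$-pattern* if, for some window, there are levels $y_0,\dots,y_m\in n^{-1}\mathbb Z\cap[\frac14,\frac34]$ such that for all $j$
$$y_j-y_{j-1}\ge3\varepsilon,\qquad y_m-y_0\le L\varepsilon,\tag{6.2}$$
$$\big|y_j-y_0+n^{-1/2}(u(y_j,t_j)-u(y_0,t_0))\big|\le\varepsilon/q,\tag{6.3}$$
$$u(y_j+\varepsilon,t_j)-u(y_j,t_j)\ge qa.\tag{6.4}$$
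We show that, with probability tending to one, $u_n$ has a 3-pattern and $-u_n$ has no 1-pattern. If in addition $\|u_n-\Gamma_n\|\le a/2$, then $\Gamma_n$ has a 2-pattern and $-\Gamma_n$ has none, because $n^{-1/2}a=o(\varepsilon)$. By symmetry, that event has probability at most $1/2$, and the theorem follows.

Let $W(v,t)=\alpha_n(v,t)-\alpha_n(v+\varepsilon,t)$ be the normalized shortage of particles in $(v,v+\varepsilon]$. On $\mathcal E$, Lemma 1 gives, uniformly,
$$u_n(y+\varepsilon,t)-u_n(y,t)=W(v,t)+o(a)\quad\text{if }|v-V_n(y,t)|\le\varepsilon/L.\tag{6.5}$$

*The process $-u_n$ has no 1-pattern.* Suppose that it has one, and put $v_j=V_n(y_j,t_j)$. Condition (6.3) for $-u_n$ says that
$$|v_j-v_0-2(y_j-y_0)|\le\varepsilon.$$
Hence $v_j-v_{j-1}\ge4\varepsilon$ and $v_m-v_0\le3L\varepsilon$. Round the $v_j$ to multiples of $\varepsilon/L$. By (6.4) and (6.5),
$$\sum_{j=0}^mW(v_j,t_j)\le-(m+1)a/2.\tag{6.6}$$

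Now fix a window and deterministic points $v_j$ with these separations. The intervals $I_j=(v_j,v_j+\varepsilon]$ are more than $\varepsilon$ apart. By (2.2), if $\kappa\le(m+1)^{-2}$,
$$E\Big(\sum_j1\{U_1(t_j)\in I_j\}\Big)^2\le(m+1)\varepsilon+(m+1)^2m\kappa\varepsilon\le2(m+1)\varepsilon.$$
By Theorem C(i), (6.6) has probability at most $2n^{-m/1700}$. There are at most $n^2(CL^2)^m$ choices of the window and the points. So $m=6000$ suffices.

*The process $u_n$ has a 3-pattern.* Let $\mathcal V=\varepsilon\mathbb Z\cap[\frac13,\frac23]$, a set of at least $n^{1/2}$ points. By Theorem C(iv), $P\{W(v,t_0)\ge5a\}\ge n^{-1/3}$ for $v\in\mathcal V$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so the probability that no $v$ qualifies is at most $\exp(-n^{1/6})$. At the start of each window choose the first $v$ that qualifies, or a fixed point of $\mathcal V$ if there is none.

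The shortage persists through the window. By (2.2) and Karamata's theorem, for fixed $v$,
$$\operatorname{Var}\big(W(v,t_j)-W(v,t_0)\big)\lesssim m\tau\int_0^\varepsilon\Psi(1/w)\,dw\lesssim m\kappa\varepsilon.$$
If $\kappa$ is small, Theorem C(i) shows that, with probability tending to one, these differences are at most $a$ in absolute value for all windows, all $j$ and all $v\in\mathcal V$.

It remains to find a window in which the level of the chosen point moves fast enough. Given the past at time $t$, the flow $n(E_n(v,t+\tau)-E_n(v,t))$ is a sum of independent variables. Its conditional mean is $\sum g(U_i(t))$ and its conditional variance is $\sum(|g|-g^2)(U_i(t))$, where
$$g(x)=P\{U_1(\tau)\le v\mid U_1(0)=x\}-1\{x\le v\}.$$
We have $\int g=0$, and $\int|g|\asymp\tau$ by (2.3). By (2.2), $|g(x)|\le1\wedge\tau\Psi(1/|x-v|)$, so dominated convergence gives $\int g^2=o(\tau)$.

Call a configuration *regular* if, for every $v\in\mathcal V$, the conditional mean is at most $n\varepsilon$ in absolute value and the conditional variance is within a factor 2 of its expectation. By Theorem C(i) and (6.1), the configurations at all times in $\tau\mathbb Z\cap[0,1]$ are regular with probability tending to one. From a regular configuration, Theorem C(iv) and (6.1) show that the flow is at least $3n\varepsilon$ with probability at least
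$$\exp(-Cn\varepsilon^2/\tau)\ge n^{-\beta/(4m)},$$
provided $c$ is small.

Call a step successful if the flow at the chosen $v$ is at least $3n\varepsilon$, or if its initial configuration is not regular. Given the past, all $m$ steps of a window succeed with probability at least $n^{-\beta/4}$. There are at least $n^{\beta/2}$ windows. So, with probability tending to one, some window has $m$ flows of at least $3n\varepsilon$.

In that window put $y_j=E_n(v,t_j)$. Then (6.2) holds, its second part by Lemma 1 and (6.1). Since $V_n(y_j,t_j)=v+O(\delta)$, (6.3) holds with $q=3$. Finally $W(v,t_j)\ge4a$, and (6.5) gives (6.4) with $q=3$. ∎

## 7. The general quantile process

Let $F$ be a continuous distribution function, twice differentiable on the interval where $0<F<1$, with $f=F'>0$ there. Assume the condition of Csörgő and Révész (1978),
$$\sup F(1-F)\,|f'|/f^2\le\gamma<\infty.\tag{7.1}$$
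The particles $F^{-1}(U_i(t))$ have marginal law $F$. Their standardized quantile process is
$$\rho_n(y,t)=n^{1/2}f(F^{-1}(y))\big(F^{-1}(V_n(y,t))-F^{-1}(y)\big).$$

**THEOREM 5.** *Assume (1.1) and (7.1), and let $\delta_n=C_0n^{-1}\log n$ with $C_0$ sufficiently large. With probability at least $1-n^{-10}$,*
$$\sup_{\delta_n\le y\le1-\delta_n,\ 0\le t\le1}|\rho_n(y,t)-u_n(y,t)|\le C(\psi,\gamma)\,n^{-1/2}\log n.$$
*Theorems 2, 3 and 4 hold for $\rho_n$, under their respective assumptions on $\psi$, with the supremum taken over this range and with constants that may depend on $F$.*

PROOF. Put $\hat y=y\wedge(1-y)$. On $\mathcal E$ we have $|V_n(y,t)-y|\le C(\delta\hat y)^{1/2}\le\hat y/2$ throughout the stated range. As in Lemma 1 of Csörgő and Révész (1978), integration of (7.1) gives $f(F^{-1}(x))\asymp f(F^{-1}(y))$ for $|x-y|\le\hat y/2$. For such $x$,
$$f(F^{-1}(y))\,|(F^{-1})''(x)|\lesssim1/\hat y.$$
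Taylor's formula now gives $|\rho_n-u_n|\lesssim n^{1/2}\delta$, and the upper bounds follow.

The proofs of the lower bounds use only levels in $[\frac15,\frac45]$. In Theorem 4, and in the main case of Theorem 3, the bounds obtained are of larger order than $n^{-1/2}L$, so they pass to $\rho_n$. In the remaining case of Theorem 3, the increment of $\rho_n$ at the median has the same exponential limit as that of $u_n$. ∎

REMARK 3. The powers of $\log n$ in Theorems 1–3 are not claimed to be sharp. In particular, we do not determine the exact logarithmic factor for $\beta\ge1$. The approximations are joint in level and time for each $n$, and nothing is asserted about the joint law of the $G_n$ in $n$.
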